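\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\EXP}{\mathbf{E}}
\renewenvironment{proof}{\noindent {\bf Proof:}\ }{\qed\par\vskip 2mm}

\title{A Memory Threshold for Coloring in One-Round and Public-State MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hegeman and Pemmaraju color $n$-node graphs of maximum degree $\Delta\ge\log^4 n$
with $O(\Delta)$ colors in $O(1)$ MapReduce rounds, using linear memory per
machine, and they ask whether less memory suffices. For the same degrees and
every fixed $\epsilon>0$, we prove two unconditional lower bounds.
(I) A one-round MapReduce algorithm with shared randomness, polynomially many
reducers, and memory $n^{1-\epsilon}/\Delta$ per reducer needs
$\Omega(\Delta\log n)$ colors. (II) The same holds for polynomially many rounds,
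provided that the only state carried between rounds is public and consists of
at most $n^{1-\epsilon}/\Delta$ adaptively sampled edges and polylogarithmically
many arbitrary bits.

Both the memory exponent and the number of colors are optimal. In one round,
memory $O(n\log^2 n/\Delta)$ gives $O(\Delta)$ colors, and memory $O(\log n)$
gives $O(\Delta\log n)$ colors. The restriction on state is necessary, since two
unrestricted rounds give $O(\Delta\log\log n)$ colors with polylogarithmic
memory. Whether $O(1)$ unrestricted rounds give $O(\Delta)$ colors below the
threshold remains open.
\end{abstract}

\section{Introduction}
\label{sect:Intro}

In the \textit{MapReduce} model of Karloff et al.~\cite{KSV}, a mapper sees one
input item and decides which reducers receive it. A reducer then computes on
whatever it has received, and this must fit in its memory. For a graph problem
the items are edges, so a mapper has to route an edge without knowing anything
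about the edges around it.

Hegeman and Pemmaraju \cite{HP} showed that coloring tolerates this ignorance
well. Their algorithm \textsc{HighDegCol} splits the nodes at random into about
$\Delta/\log n$ \textit{color groups} and gives each group its own palette. Edges
between groups can then be discarded, and each group can be colored by one
machine. Through their simulation of the Congested Clique, this yields an
$O(\Delta)$-coloring in $O(1)$ rounds with $\Theta(n)$ memory per machine. Their
paper closes by asking whether memory $O(n^{1-\epsilon})$ is enough.

A color group has only $O(n\log^2 n/\Delta)$ edges, so the method itself works
with memory about $n/\Delta$, and in a single round. It is less clear whether
$n/\Delta$ is a limit of this method or of the problem. An algorithm could copy
each edge to polynomially many reducers, let their inputs overlap arbitrarily,
and rely on some lucky reducer for each node. It could also spend many rounds
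sampling edges and broadcasting what it learns. We show that, with polylogarithmically
many broadcast bits besides the samples, none of this lowers the memory
exponent. Once the memory is polynomially smaller than $n/\Delta$, the optimal
number of colors jumps from $\Theta(\Delta)$ to $\Theta(\Delta\log n)$.

\subsection{Models}
\label{subsect:Models}

The input is a graph $G=(V,E)$ on $V=\{1,\ldots,n\}$ with maximum degree at most
$\Delta$. The algorithm knows $n$ and $\Delta$, and its palette is
$\{1,\ldots,q\}$. Logarithms are natural unless a base is shown.

\paragraph{The MapReduce Model.} We use the model of \cite{KSV,HP}, together with
a random string that all mappers and reducers can read. Each node and each edge
is an input tuple. A mapper turns one tuple into $(key,value)$-pairs of
$O(\log n)$ bits each. There is one reducer per key, and it can receive at most
$S$ values. Thus there are at most polynomially many reducers.

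Fix the random string. The node tuples are the same for all inputs, and the keys
emitted for an edge depend only on that edge. Hence, in the first round, reducer
$j$ has a \textit{window} $W_j\subseteq\binom V2$, and its input is determined by
$E\cap W_j$. A window may contain far more than $S$ pairs, and the reducer learns
which of them are non-edges as well.

\paragraph{The Public-State Model.} Our lower bound holds in a stronger model. Let
$S,b,M$ be positive integers. An $(S,b,M)$-\textit{public-state algorithm} draws a
public random string and then runs three stages.
\begin{enumerate}
\item \textit{Advice.} A $b$-bit string is published. It may be any function of
$G$ and the random string.
\item \textit{Probing.} A coordinator adaptively asks whether pairs of nodes are
edges, and the answers are published. It may ask any number of questions, but it
must stop once it has found $S$ edges.
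\item \textit{Shuffle.} The public information determines windows
$W_1,\ldots,W_M$. Reducer $j$ receives $E\cap W_j$. If this set has more than $S$
edges, the reducer outputs nothing. Otherwise it outputs a set of pairs $(v,c)$,
which may be any function of $E\cap W_j$ and the public information.
\end{enumerate}
The algorithm \textit{succeeds} if every node $v$ occurs in some output pair
$(v,c)$ and no two adjacent nodes are output with a common color. A node may
receive several colors, and an overloaded reducer is not in itself a failure.
Local computation and total communication are unrestricted.

A one-round MapReduce algorithm is the third stage alone. The model also covers
algorithms with polynomially many rounds in which each round maps the original
edges afresh, and all that is remembered between rounds is (i) at most $S$ edges
in total, collected by a central machine, and (ii) $b$ further bits in total. The
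bits are supplied as advice, the collections are simulated by probing, and the
reducers of all rounds are pooled. Item (i) is the sample-and-filter pattern that
Lattanzi et al.~\cite{LMSV} use for maximal matching. Item (ii) covers
\textsc{HighDegCol}, which needs to remember only $O(\log^2 n)$ bits, namely
which trial succeeded and which groups were too large. The model excludes
\textit{private state}, such as a message to one node's reducer saying that a
neighbor has been colored.

\subsection{Contributions}
\label{subsect:Contributions}

Our main result (Theorem \ref{theorem:main}) is the following trade-off. Let
$\Delta\ge\log^4 n$, and suppose that $R=n/(\Delta b(S+b))$ is greater than $1$.
Then an $(S,b,M)$-public-state algorithm that succeeds with probability at least
$1/2$ on every input needs
\[
q=\Omega\left(\Delta\cdot\frac{\log^4 R}{\log^3(nM)}\right)
\]
colors. For polynomial $M$ and polylogarithmic $b$, this and the simple one-round
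algorithms of Section \ref{sect:Upper} give the following picture. Here
$\epsilon>0$ is fixed and $K$ is a large enough constant.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Memory per reducer & Optimal number of colors\\
\hline
$K\log n\le S\le n^{1-\epsilon}/\Delta$ & $\Theta(\Delta\log n)$\\
$S\ge Kn\log^2 n/\Delta$ & $\Theta(\Delta)$\\
\hline
\end{tabular}
\end{center}
In particular, take $\Delta=n^c$ with $0<c<1$ and graphs with $\Theta(n^{1+c})$
edges, which are non-sparse inputs of the kind studied in \cite{HP}. The optimal
memory for $O(\Delta)$-coloring in one round is then $n^{1-c\pm o(1)}$. This
settles the question of \cite{HP} for one round, and for public-state algorithms
with polylogarithmic advice. It does not settle it for general constant-round
algorithms.

The proof has two parts. In Section \ref{sect:Stars} we add a single random star
to a fixed graph. We show that if the reducers almost always color its center,
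then they sometimes give the same color to the adjacent centers of two random
stars. In Section \ref{sect:Lower} we show that this event cannot be avoided in a
graph made of many stars, whatever the advice and the probes.

\subsection{Related Work}
\label{subsect:Related}

Harvey et al.~\cite{HLL} used random color groups to obtain $(1+o(1))\Delta$
colors in $O(1)$ MapReduce rounds. Assadi et al.~\cite{ACK} obtained $\Delta+1$
colors in one round with shared randomness and near-linear memory. Chang et
al.~\cite{CFGUZ} and Czumaj et al.~\cite{CDP} gave constant-round
$(\Delta+1)$-coloring algorithms for the Congested Clique, the latter
deterministic. With memory $n^\delta$, for any fixed $\delta>0$,
$O(\log\log\log n)$ rounds are known to suffice (see \cite{CFGUZ,Balliu}).

The earlier lower bounds for coloring with polynomially sublinear memory that we
know of are conditional. They assume the one-cycle versus two-cycles conjecture
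and apply to component-stable algorithms \cite{GKU}. The strongest randomized one
is the recent $\Omega(\log\log\log n)$ round bound of Balliu et al.~\cite{Balliu}.
It rests on a $\mathcal{LOCAL}$ bound that is trivial for $\Delta\ge\log n$. Our
bound needs neither assumption and concerns high degrees, but it restricts the
state. Some restriction is to be expected: by the argument of Roughgarden et
al.~\cite{RVW}, ruling out all constant-round algorithms with polynomially many
machines of polynomial memory would separate $\mathsf{NC}^1$ from $\mathsf P$.
Unconditional one-round lower bounds are known for problems such as joins and
subgraph enumeration \cite{Afrati,BKS}, where some reducer must see all parts of
each output. We know of none for coloring, which has many valid outputs.

The closest work in technique is that of Kuhn and Wattenhofer \cite{KW} and Kuhn
\cite{Kuhn} on coloring in one round of the $\mathcal{LOCAL}$ model. From it we
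take the idea of orienting every pair of nodes for every color and looking for a
node that loses on all colors. There, a node sees only its own neighbors. Here, a
reducer may also see the neighborhoods of some of those neighbors, as well as
unrelated parts of the graph, and polynomially many reducers may try to color the
same node. Windows also resemble non-adaptive local computation algorithms.
Azarmehr et al.~\cite{ABGS} proved lower bounds for these, for other problems and
with a different kind of query. Finally, our treatment of advice uses the standard
step of fixing coordinates until a distribution is dense \cite{GLMWZ,CDGS}.

\section{Coloring with Sublinear Memory}
\label{sect:Upper}

In this section we record the upper bounds against which the lower bound should
be compared. We claim no new ideas here. The first is the color-group method of
\cite{HP,HLL}, and the other two are repeated color trials as in Schneider and
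Wattenhofer \cite{SW}. Throughout, $\Delta\ge\log^4 n$, all random choices are
read from the shared string, and the guarantees hold with high probability.

We use the following Chernoff bounds in the whole paper. Let $Z$ be a sum of
independent $[0,1]$-valued variables with mean $m$, and let $0<\gamma\le1$. Then
$\PROB(Z\le(1-\gamma)m)\le e^{-\gamma^2m/2}$. For $x\ge m$, we have
$\PROB(Z\ge(1+\gamma)x)\le e^{-\gamma^2x/3}$ and $\PROB(Z\ge x)\le(em/x)^x$.

\begin{lemma}
\label{lemma:groups}
For every fixed $0<\gamma\le1$, one round with memory $O(n\log^2 n/\Delta)$
suffices for $(1+\gamma)\Delta$ colors.
\end{lemma}
\begin{proof}
Each node picks one of $g=\lfloor\gamma^2\Delta/(40\log n)\rfloor$ groups at
random, and each group is sent to its own reducer with its induced edges. By
Chernoff bounds, every group has at most $2n/g$ nodes and maximum degree at most
$(1+\gamma/2)\Delta/g$. It therefore has $O(n\Delta/g^2)=O(n\log^2 n/\Delta)$
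nodes and edges. Greedy coloring with disjoint palettes uses at most
$(1+\gamma/2)\Delta+g\le(1+\gamma)\Delta$ colors.
\end{proof}

\begin{lemma}
\label{lemma:trials}
One round with memory $O(\log n)$ suffices for $O(\Delta\log n)$ colors.
\end{lemma}
\begin{proof}
Take $\lceil3\log_2 n\rceil$ disjoint palettes of $2\Delta$ colors each. Every node
has a reducer and picks a random color from every palette. An edge is sent to the
reducers of its endpoints if they have a common pick. A node outputs a pick that
no neighbor shares. Given the picks of $v$, each of them is shared with
probability at most $1/2$, independently, so $v$ fails with probability at most
$n^{-3}$. Each edge at $v$ is sent with probability $O(\log n/\Delta)$,
independently, so the load is $O(\log n)$.
\end{proof}

\begin{lemma}
\label{lemma:two}
Two unrestricted rounds with memory $O(\log^2 n)$ suffice for
$O(\Delta\log\log n)$ colors.
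\end{lemma}
\begin{proof}
Use $\lceil\log_2\log n\rceil$ first-stage palettes of size $2\Delta$ and
$\lceil3\log_2 n\rceil$ second-stage palettes of size
$\lceil4\Delta/\log n\rceil$. Picks are made and edges are sent as in Lemma
\ref{lemma:trials}, which gives load $O(\log^2 n)$. In round one, $v$ takes a
first-stage pick that no neighbor with a smaller identifier shares, if there is
one. Given the picks of all smaller nodes, $v$ stays uncolored with probability at
most $1/\log n$. Hence every node has at most $2\Delta/\log n$ uncolored
neighbors. Each uncolored node notifies its own reducer and those of the neighbors
with which it shares a pick. In round two, it takes a second-stage pick that no
uncolored neighbor shares. This fails with probability at most $n^{-3}$.
\end{proof}

\section{From Stars to Clashes}
\label{sect:Stars}

In this section we analyze a fixed collection of reducers. Let
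$\Lambda=\log(nM)$. We use an integer $t\ge1$ and reals $\theta,p>0$ and $s\ge1$,
and we write $d=pn$ and $C=q/d$. Section \ref{sect:Lower} chooses these so that
\begin{itemize}
\item[(P1)] $1/n\le\theta\le1/(1000\Lambda^4)$;
\item[(P2)] $t\le\Lambda$ and $\theta^t\le(nM)^{-2}$;
\item[(P3)] $ps\le\theta^7$;
\item[(P4)] $C\ge1$ and $32Ct^2\le\log(1/\theta)$.
\end{itemize}
These imply $Ct^2\le\Lambda$ and $2qt=2Ctpn\le n/4$. The case to keep in mind is
$\theta=n^{-\Theta(1)}$, $t=O(1)$ and $d=\Theta(\Delta)$.

Fix a graph $H$ on $V$ and at most $M$ deterministic reducers whose windows
satisfy $p|W_j|\le s$. On any graph, the output of reducer $j$ depends only on the
edges in $W_j$.

A \textit{star} $(v,X)$ consists of the edges from its center $v$ to the nodes of
$X\subseteq V\setminus\{v\}$. In a \textit{random star}, $v$ is uniform and $X$
contains each other node independently with probability $p$. To draw a
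\textit{random double star}, pick a uniform ordered pair $(v,u)$ of distinct
centers. Then draw stars $(v,X)$ and $(u,Y)$ independently, conditioned on
$u\in X$ and $v\in Y$, and take their union.

A star is \textit{served} if, when it is added to $H$, some reducer outputs a
color for its center. A double star \textit{clashes} if, when it is added to $H$,
its two centers are output with a common color. For the rest of this section we
assume that
\begin{equation}
\label{eq:served}
\mbox{a random star is served with probability at least }1-\theta .
\end{equation}

\subsection{Gluing two stars}

Let $y_j(u)$ be $p$ times the number of pairs in $W_j$ that contain $u$. This
bounds the probability that reducer $j$ notices a random star centered at $u$. Put
$\eta=\theta^5$, and say that $j$ \textit{watches} $u$ if $y_j(u)\ge\eta$.

\begin{lemma}
\label{lemma:watch}
With probability at least $1-1/n$, a random star $(v,X)$ satisfies
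\begin{equation}
\label{eq:regular}
\sum_{u\in X}\min\{1,y_j(u)/\eta\}<t\qquad\mbox{for every reducer }j.
\end{equation}
\end{lemma}
\begin{proof}
Fix $v$ and $j$. Since $\sum_uy_j(u)=2p|W_j|\le2s$, the sum in (\ref{eq:regular})
has mean at most $2ps/\eta\le2\theta^2\le\theta/e$. Its terms are independent and
lie in $[0,1]$. It therefore reaches $t$ with probability at most
$\theta^t\le(nM)^{-2}$. Take a union bound over $j$.
\end{proof}

Call a star \textit{good} if it is served and satisfies (\ref{eq:regular}). A
random star is good with probability at least $1-2\theta$. For each good star, fix
one reducer that serves it and one color that this reducer outputs for the center.
We call these \textit{its reducer} and \textit{its color}. By (\ref{eq:regular}),
its reducer $j$ watches fewer than $t$ nodes of $X$, and the values $y_j(u)$ of
the unwatched $u\in X$ sum to less than $\eta t$. With probabilities taken over
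$X$, define
\begin{align*}
a_c(v)&=\PROB\bigl((v,X)\mbox{ is good with color }c\bigr),\\
f_c(v,u)&=\PROB\bigl((v,X)\mbox{ is good with color }c,\\
&\qquad\quad\mbox{and its reducer does not watch }u\bigm|u\in X\bigr),\\
F&=\frac pn\sum_c\sum_{v\ne u}f_c(v,u)\,f_c(u,v).
\end{align*}
Sums over $v\ne u$ range over ordered pairs.

\begin{lemma}
\label{lemma:glue}
A random double star clashes with probability at least $(F-2\eta t)/d$.
\end{lemma}
\begin{proof}
Fix the centers $v,u$. The two stars are independent. So with probability
$\sum_cf_c(v,u)f_c(u,v)$, both are good, they have the same color, and the reducer
of each does not watch the other center. Suppose that this happens, and let $j$ be
the reducer of $(v,X)$. Adding the second star leaves the input of $j$ unchanged
unless $W_j$ contains a pair $\{u,w\}$ with $w\in Y\setminus\{v\}$. If neither
reducer's input changes, the double star clashes.

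Let $A_u$ be the event that $(v,X)$ is good, $u\in X$, and its reducer $j$ does
not watch $u$. The probability that $A_u$ holds and $W_j$ contains such a pair is
at most
\[
\EXP\bigl[\mathbf 1_{A_u}\,y_j(u)\bigm|u\in X\bigr]
=\frac1p\,\EXP\bigl[\mathbf 1_{A_u}\,y_j(u)\bigr].
\]
Summed over $u$, this is at most $\eta t/p$. The other reducer is symmetric. Thus
the clash probabilities of all ordered pairs $(v,u)$ sum to at least
$(n/p)(F-2\eta t)$, and there are fewer than $n^2$ pairs.
\end{proof}

\subsection{Bounding the collision sum}

It remains to bound $F$ from below. We first show that $F$ is large if nodes
spread their choices over many colors. Let $D=100\Lambda$ and
$\alpha=\theta/(4CD)$. Call a color $c$ \textit{likely} for $v$ if
$a_c(v)\ge\alpha$. A node has at most $1/\alpha$ likely colors.

\begin{lemma}
\label{lemma:likely}
Either $F\ge\theta^2/(8C)$, or with probability at least $1-4\theta$ a random star
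is good and its color is likely for its center.
\end{lemma}
\begin{proof}
Fix $v$ and $c$ with $a=a_c(v)\ge n^{-2}$. Let
$U_c(v)=\{u\ne v:f_c(v,u)<a/2\}$ and $x=p|U_c(v)|$. We claim that
$x\le99\Lambda$. Let $A$ be the event that $(v,X)$ is good with color $c$.
Counting unwatched and watched nodes separately,
\[
\EXP\bigl[\mathbf 1_A\,|X\cap U_c(v)|\bigr]
\le\sum_{u\in U_c(v)}p\,f_c(v,u)+ta\le(x/2+t)\,a .
\]
If $x>99\Lambda$, then $|X\cap U_c(v)|<3x/4$ has probability at most
$e^{-x/32}\le n^{-3}\le a/10$. The left side is then at least
$\frac9{10}\cdot\frac34\,xa$. This gives $t\ge0.175x>\Lambda$, contrary to (P2).
The claim follows, and so $|U_c(v)\cup\{v\}|\le D/p$.

Let $a'_c(v)=a_c(v)$ if $n^{-2}\le a_c(v)<\alpha$, and let $a'_c(v)=0$ otherwise.
Put $m_c=\sum_va'_c(v)$ and $\beta=\frac1n\sum_cm_c$. Give the ordered pair
$(v,u)$ the weight $a'_c(v)a'_c(u)$. The total weight is $m_c^2$. The pairs with
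$u\in U_c(v)\cup\{v\}$ or $v\in U_c(u)$ have weight at most $2m_c\alpha D/p$
together. For every other pair, $f_c(v,u)f_c(u,v)$ is at least a quarter of its
weight. Since $\sum_cm_c^2\ge\beta^2n^2/q$,
\[
F\ge\frac p{4n}\left(\frac{\beta^2n^2}q-\frac{2\beta n\alpha D}p\right)
=\frac{\beta(2\beta-\theta)}{8C}.
\]
If $\beta\ge\theta$, the first alternative holds. Otherwise the second event fails
with probability at most $2\theta+\beta+q/n^2\le4\theta$.
\end{proof}

Now suppose that nodes concentrate on their likely colors. We find stars in which
every likely color is contested by more neighbors than any reducer watches.

\begin{lemma}
\label{lemma:tournament}
If the second alternative of Lemma \ref{lemma:likely} holds, then
$F\ge\theta^2\alpha/(2\Lambda^2)$.
\end{lemma}
\begin{proof}
Say that $u\ne v$ \textit{beats} $v$ on color $c$ if $f_c(u,v)\ge f_c(v,u)$. Of any
two nodes, at least one beats the other. By counting pairs, at most $2i+1$ nodes
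are beaten on $c$ by at most $i$ nodes. Let $h_c(v)$ be the number of nodes that
beat $v$ on $c$, divided by $t$ and rounded down. Then
\begin{equation}
\label{eq:ranks}
|\{v:h_c(v)\le h\}|\le2(h+1)t\qquad\mbox{for every integer }h\ge0 .
\end{equation}

Let $\psi(x)=-\log(1-e^{-x})$. This function is decreasing, and
$\int_0^\infty\psi=\pi^2/6$. By (\ref{eq:ranks}), at most $4th$ nodes have
$1\le h_c(v)\le h$. Summation by parts therefore gives, for each $c$,
\[
\sum_{v:\,h_c(v)\ge1}\psi\bigl(p\,h_c(v)\bigr)\le4t\sum_{h\ge1}\psi(ph)\le\frac{7t}p .
\]
At most $2qt\le n/4$ nodes have $h_c(v)=0$ for some $c$. Over the remaining nodes,
the quantities $\Psi(v)=t\sum_c\psi(p\,h_c(v))$ sum to at most $7qt^2/p=7Ct^2n$.
Call $v$ \textit{weak} if $h_c(v)\ge1$ for all $c$ and $\Psi(v)\le28Ct^2$. By
Markov's inequality, at least $n/2$ nodes are weak.

For each weak $v$ and each color $c$ likely for $v$, choose $t$ disjoint sets of
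nodes that beat $v$ on $c$, each of size $\min\{h_c(v),\lceil\Lambda/p\rceil\}$.
Let $T_c(v)$ be their union, so that $p|T_c(v)|\le t(\Lambda+1)\le2\Lambda^2$. Call
a star $(v,X)$ \textit{blocked} if $v$ is weak and $X$ meets all the sets chosen
for $v$.

A set of size $h$ is met with probability at least $1-e^{-ph}=e^{-\psi(ph)}$. So
each set chosen for $(v,c)$ is met with probability at least
$\exp(-\psi(p\,h_c(v))-\psi(\Lambda))$. At most $qt$ sets are chosen for $v$, and
$qt\,\psi(\Lambda)\le2qt/n\le1/4$. Meeting a set is an increasing event. By
Harris's inequality \cite{Harris}, increasing events in a product space hold
simultaneously with probability at least the product of their probabilities.
Hence a random star is blocked with probability at least
\[
\tfrac12\,e^{-28Ct^2-1/4}\ge5\,e^{-32Ct^2}\ge5\theta ,
\]
by (P4).

With probability at least $\theta$, then, a random star is blocked and good, and
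its color $c$ is likely. Such a star contains at least $t$ nodes of $T_c(v)$, and
its reducer watches fewer than $t$ of them. A union bound gives
\[
\theta\le\sum_{v\ \mathrm{weak}}\ \sum_{c\ \mathrm{likely\ for}\ v}\
\sum_{u\in T_c(v)}\frac pn\,f_c(v,u).
\]
The coefficients $p/n$ in this sum add up to at most $2\Lambda^2/\alpha$. Also
$f_c(v,u)^2\le f_c(v,u)f_c(u,v)$ in every term, because $u$ beats $v$. The
Cauchy--Schwarz inequality gives $\theta^2\le(2\Lambda^2/\alpha)F$.
\end{proof}

\noindent Lemmas \ref{lemma:glue}, \ref{lemma:likely} and \ref{lemma:tournament}
combine as follows.

\begin{theorem}
\label{theorem:clash}
Assume (P1)--(P4). Fix a graph $H$ and at most $M$ deterministic reducers with
$p|W_j|\le s$. If a random star is served with probability at least $1-\theta$,
then a random double star clashes with probability at least $\theta^4/(2d)$.
\end{theorem}
\begin{proof}
We have $\theta^2\alpha/(2\Lambda^2)=\theta^3/(800C\Lambda^3)$. By (P1) and
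$C\le\Lambda$, both this quantity and $\theta^2/(8C)$ are at least $\theta^4$. So
$F\ge\theta^4$ in either case. Finally, $2\eta t=2\theta^5t\le\theta^4/2$.
\end{proof}

\section{The Lower Bound in the MapReduce Framework}
\label{sect:Lower}

Theorem \ref{theorem:clash} gives only a small failure probability, and it does
not allow for advice or probing. We now remove these limitations.

\begin{theorem}
\label{theorem:main}
There is an absolute constant $\kappa>0$ with the following property. Let
$\Delta\ge\log^4 n$, and suppose that $R=n/(\Delta b(S+b))>1$. If an
$(S,b,M)$-public-state algorithm with $q$ colors succeeds with probability at
least $2^{-b}$ on every $n$-node graph of maximum degree at most $\Delta$, then
\[
q\ge\kappa\,\Delta\cdot\frac{\log^4 R}{\log^3(nM)} .
\]
\end{theorem}
\begin{proof}
Suppose that $q<\kappa\Delta\log^4R/\Lambda^3$. A graph made of
$\lfloor n/(\Delta+1)\rfloor$ disjoint copies of $K_{\Delta+1}$ shows that
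$q>\Delta$. Hence $\log^4R>\Lambda^3/\kappa$. Since $\log R\le\log n\le\Lambda$, it
follows that $\Lambda>1/\kappa$ and $\log n\ge\log R\ge\Lambda^{3/4}$. By taking
$\kappa$ small, we may thus assume that $\Lambda$, $R$ and $n$ are large.

\medskip\noindent\textbf{Parameters.} Set
\[
\theta=R^{-1/8},\quad t=\left\lceil\frac{16\Lambda}{\log R}\right\rceil,\quad
d=\frac\Delta{6t},\quad p=\frac dn,\quad s=16(S+b+\Lambda).
\]
(P1) holds because $n\ge1/\theta\ge\exp(\Lambda^{3/4}/8)$. (P2) holds because
$16\Lambda/\log R\le t\le17\Lambda/\log R$. Since $s\le16\Lambda(S+b)$, we have
$ps\le16\Lambda\theta^8\le\theta^7$, which is (P3). For (P4), note that $q>d$ and
\[
32Ct^2=192\,t^3q/\Delta\le192\cdot17^3\kappa\log R\le\log(1/\theta).
\]
Also, $d\ge\log^4n/(6\Lambda)\ge\log^2n$. Next set
\[
\delta=\frac{\theta^4}{4\Delta},\qquad\ell=\lceil8b/\delta\rceil,\qquad
k=\lceil16S\ell/\theta\rceil .
\]
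Then $\ell\le33b\Delta/\theta^4$. Using $\Delta b(S+b)=\theta^8n$, we obtain
\begin{equation}
\label{eq:sizes}
\frac{\ell s}n\le528\Lambda\theta^4<\frac1{128},\qquad
3k\le1683\,\theta^3n\le\theta n .
\end{equation}

\medskip\noindent\textbf{The input.} Let $B$ contain each pair of nodes
independently with probability $p$. Independently draw $k$ random stars and $k$
random double stars, and call these $2k$ objects \textit{blocks}. Let $G$ be the
union of $B$ and the blocks.

A given node is a center of $t$ or more blocks with probability at most
$(3k/n)^t\le\theta^t\le n^{-2}$. Since $d\ge\log^2n$, Chernoff bounds give three
more facts with probability $1-o(1)$. Each of the $3k$ constituent stars has at
most $2d$ edges. Each node is a non-center node of at most $2d$ of these stars,
not counting blocks of which it is a center. Each node has degree between $d/2$
and $2d$ in $B$. So with probability at least $1/2$, the graph $G$ has maximum
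degree at most $2dt+4d\le\Delta$ and at least $nd/4$ edges.

The algorithm therefore succeeds on $G$ with probability at least $2^{-b}/2$. Fix
a random string for which this remains true. One of the $2^b$ advice strings, used
on all inputs, gives success probability at least $4^{-b}/2$. Fix it as well. The
algorithm is now deterministic and has no advice.

\medskip\noindent\textbf{Large windows are overloaded.} Call a window $W$
\textit{large} if $p|W|>s$. Fix the blocks and an index $j$. Reveal whether a pair
belongs to $B$ when the coordinator first asks about it. After the probing, reveal
the remaining pairs of $W_j$. Each revealed bit is $1$ with probability $p$,
independently of the past. If $W_j$ is large and contains at most $S$ edges of
$B$, then the first $\lceil s/p\rceil$ bits contain at most $2S\le s/2$ ones. This
has probability at most $e^{-s/8}$, and $Me^{-s/8}\le4^{-b}/4$.

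Let $\mathcal E_0$ be the event that the algorithm succeeds and every large window
contains more than $S$ edges of $B$. We have shown that
$\PROB(\mathcal E_0)\ge4^{-b}/4$.

\medskip\noindent\textbf{Setting blocks aside.} For each outcome in
$\mathcal E_0$, give every edge of $G$ one \textit{owner}, which is $B$ or a block
containing that edge. For every star block, choose a reducer that outputs a color
for its center. This reducer receives at most $S$ edges.

Independently of the outcome, choose $\ell$ of the $k$ star indices and $\ell$ of
the $k$ double-star indices uniformly at random. Call the corresponding blocks
\textit{late}. A late star is \textit{disturbed} if its chosen reducer receives an
edge owned by another late block. Given that a star is late, it is disturbed with
probability at most $S\ell/k\le\theta/16$. Likewise, the coordinator finds an edge
owned by a late block with probability at most $\theta/16$. By Markov's
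inequality, for each outcome in $\mathcal E_0$, the following both hold with
probability at least $1/2$:
\begin{itemize}
\item[(a)] no edge found by the coordinator is owned by a late block;
\item[(b)] at most $\theta\ell/4$ late stars are disturbed.
\end{itemize}
Let $\mu$ be the product distribution of the $2\ell$ late blocks, and let
$\mathcal E$ be the set of their values for which $\mathcal E_0$, (a) and (b) all
hold. By averaging, we can fix the late indices, the graph $B$ and all other
blocks so that
\[
\mu(\mathcal E)\ge4^{-b}/8\ge e^{-4b}.
\]

Let $H_0$ be the union of $B$ and the blocks that are not late. On $\mathcal E$, we
have $H_0\subseteq G$, and by (a) every edge found lies in $H_0$. So the
coordinator receives the same answers on $G$ as on $H_0$. Consequently the windows
and output rules are the same throughout $\mathcal E$. From now on we use these
fixed reducers. Those with large windows output nothing on any graph containing
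$B$, and we delete them.

\medskip\noindent\textbf{Making the distribution dense.} For an assignment $\rho$
of values to $|\rho|$ of the late blocks, consider
$\mu(\mathcal E\mid\rho)\,e^{-\delta|\rho|}$. Choose $\rho$ to maximize this
quantity. Comparison with the empty assignment gives
$|\rho|\le4b/\delta\le\ell/2$. Call the other late blocks \textit{free}. At least
$\ell/2$ blocks of each kind are free. Let $\nu$ be $\mu$ conditioned on $\rho$ and
$\mathcal E$. By maximality, every assignment $\sigma$ to $r$ free blocks
satisfies
\begin{equation}
\label{eq:dense}
\nu(\sigma)=\mu(\sigma)\,
\frac{\mu(\mathcal E\mid\rho,\sigma)}{\mu(\mathcal E\mid\rho)}
\le e^{\delta r}\mu(\sigma).
\end{equation}
Let $H$ be $H_0$ together with the blocks fixed by $\rho$. The words
\textit{served} and \textit{clashes} now refer to $H$ and the remaining reducers.

By (b), some free star is disturbed with $\nu$-probability at most $\theta/2$. When
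it is not disturbed, all edges that its chosen reducer receives from $G$ lie in
$H$ or in the star itself. Both are subgraphs of $G$, so this reducer has the same
input on their union as on $G$, and the star is served. By (\ref{eq:dense}), a
random star is served with probability at least
$e^{-\delta}(1-\theta/2)\ge1-\theta$. Theorem \ref{theorem:clash} now shows that a
random double star clashes with some probability
$\phi\ge\theta^4/(2d)\ge4\delta$.

\medskip\noindent\textbf{A clash survives.} Fix the index of a free double star.
Applying (\ref{eq:dense}) to the event that it does not clash, we see that it
clashes with $\nu$-probability at least
\[
1-e^\delta(1-\phi)\ge\phi-2\delta\ge\phi/2 .
\]
For every clashing double star, fix two reducers (possibly equal) that witness the
clash.

Let $W$ be a window that is not large. A random star contains a pair of $W$ with
probability at most $2p|W|/n\le2s/n$. For a random double star, the probability is
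at most $4s/n+|W|/\binom n2\le8s/n$. Apply (\ref{eq:dense}) with $r=2$ to our
double star and each of the fewer than $2\ell$ other free blocks. The
$\nu$-probability that our double star clashes and another free block meets one of
its two witnessing windows is at most
\[
2\ell\cdot e^{2\delta}\cdot\phi\cdot\frac{16s}n\le64\,\phi\,\frac{\ell s}n<\frac\phi2 ,
\]
by (\ref{eq:sizes}).

So in some outcome in $\mathcal E$, our double star clashes and no other free
block meets either witnessing window. The two witnesses then have the same inputs
on $G$ as on $H$ plus the double star. They give a common color to its two
centers, which are adjacent in $G$. But the algorithm succeeds on every outcome in
$\mathcal E$, a contradiction.
\end{proof}

\noindent
The proof uses the success guarantee only on graphs with $\Omega(n\Delta/t)$ edges.
When $R\ge n^{\Omega(1)}$ and $M$ is polynomial, $t$ is constant, so the bound
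holds even for algorithms that are promised $\Theta(n\Delta)$ edges. Together with
Lemmas \ref{lemma:groups} and \ref{lemma:trials}, the theorem gives the threshold.

\begin{corollary}
\label{corollary:threshold}
Fix $\epsilon>0$ and let $\log^4n\le\Delta<n$. Consider one-round MapReduce
algorithms with shared randomness, or more generally public-state algorithms with
polynomial $M$ and polylogarithmic $b$, that succeed with probability at least
$1/2$ on every input.
\begin{itemize}
\item[(i)] With memory $S\le n^{1-\epsilon}/\Delta$, they need
$\Omega(\Delta\log n)$ colors. One round with memory $O(\log n)$ achieves
$O(\Delta\log n)$ colors.
\item[(ii)] For $O(\Delta)$ colors, they need memory
$S\ge(n/\Delta)\,2^{-O(\log^{3/4}n)}$. One round with memory $O(n\log^2n/\Delta)$
achieves $2\Delta$ colors.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\log(nM)=O(\log n)$ and $b(S+b)\le2b^2S$. In (i), this gives
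$R\ge n^{\epsilon/2}$ for large $n$. In (ii), Theorem \ref{theorem:main} forces
$R\le2^{O(\log^{3/4}n)}$.
\end{proof}

\noindent
The theorem also applies when the public state is larger. Suppose that each of $r$
rounds publishes $S$ words, computed from $G$ in any way, and that no other state
is kept. Taking $b=O(rS\log n)$ shows that $O(\Delta)$ colors require
$rS\ge\sqrt{n/\Delta}\cdot2^{-O(\log^{3/4}n)}$.

\section{Conclusions}
\label{sect:Conclusions}

For $\Delta\ge\log^4n$, random color groups use the least possible memory, up to a
factor $n^{o(1)}$, among one-round algorithms and among public-state algorithms
with polylogarithmic advice. Polynomially below $n/\Delta$, such algorithms can do
no better than independent color trials. Lemma \ref{lemma:two} shows that private
state is a provable advantage in this range, since two rounds with it use
asymptotically fewer colors than polynomially many rounds without it.

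Three questions remain. Can the factor $2^{O(\log^{3/4}n)}$ in Corollary
\ref{corollary:threshold} be made polylogarithmic? Does the threshold stay at
$n/\Delta$ when every round may publish $S$ arbitrary words, where we prove only
its square root? Finally, the question of Hegeman and Pemmaraju is still open for
$O(1)$ unrestricted rounds and memory below $n/\Delta$. A first step would be to
decide whether two rounds can give $O(\Delta)$ colors there.

\end{document}
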